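# Which Covariates Can Be Selected with Nonignorable Nonresponse?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under nonignorable nonresponse, a covariate in the propensity can be associated with the observed outcome without being a predictor of the outcome. We determine when a true predictor can be selected with finite-sample error control and no model for the outcome or the propensity. We assume that an instrument is given, that the covariate distribution is known and equivalent to the product of its marginals, and that the propensity may depend on another, continuous, covariate. Selection is then possible exactly when the observed distribution violates a Bell-type inequality. Otherwise no valid test has power above its level at any sample size, even if the population is identified. Each outcome law therefore has a critical response rate. For a continuous outcome we find this rate in closed form and show that the instrument does not change it. For an outcome with $K$ categories and an instrument with $M$ levels, its smallest possible value is $1/K$ if $M\le K$ and $(K-1)/(KM)$ otherwise. For binary regression with a relevant instrument and a positive covariate density on $\mathbb R^d$, it is zero.

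## 1 Introduction

Let $Y$ be an outcome, $R$ the indicator that $Y$ is observed, and $X=(U,Z)$ a fully observed $d$-dimensional covariate. The sub-vector $Z$ is a nonresponse instrument if it is associated with $Y$ given $U$ and

$$P(R=1\mid Y,X)=\pi(Y,U).\tag{1}$$

With a parametric model for $p(Y|X)$, an instrument permits pseudo likelihood estimation (Tang et al., 2003; Zhao and Shao, 2015) and model selection (Fang and Shao, 2016), and it can itself be searched for (Chen et al., 2021). Under a completeness condition it identifies the population without a parametric model (d'Haultfoeuille, 2010).

Chen and Shao (2025) seek the smallest sub-vector $X_*$ with $p(Y|X)=p(Y|X_*)$. They find the part $Z_*$ of $X_*$ that lies in the instrument by a nonparametric method. They then write $U=(U_A,U_B)$, where $U_A$ belongs to $X_*$ and $U_B$ affects only the propensity. They remark, without proof, that selecting $U_A$ needs a further condition, and they turn to a parametric model. This raises the question studied here: *for which populations can a covariate be shown to belong to $U_A$, with a controlled probability of error and without such a model?*

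Two extreme cases are understood. If the covariate distribution is unknown, valid tests of conditional independence given a continuous variable have no power (Shah and Peters, 2020). If it is known and $Y$ is always observed, exact tests are available (Candès et al., 2018), and knockoff methods extend to sampling that depends on $Y$ alone (Barber and Candès, 2019). Our problem lies between these cases, because the covariate distribution is known in the population but unknown among respondents. We show that some alternatives are detected with exponentially small error, that the others cannot be detected at all, and where the boundary lies. To our knowledge this boundary has not been described before.

The boundary comes from a hidden-variable model like those used for the detection loophole in Bell experiments (Pearle, 1970; Massar, 2002). Pearl (1995) noted the kinship between instrumental and Bell inequalities. In those settings a latent variable is part of the model. Here none is assumed, but a test cannot rule out one stored in the low-order digits of an observed covariate.

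Section 2 gives the general characterization and a selection procedure that attains it. Sections 3 and 4 locate the boundary for continuous and categorical outcomes, and Section 5 treats binary regression. Proofs are collected in the Appendix.

## 2 Variable Selection with Error Control

The outcome is either *continuous*, with a Lebesgue density on $\mathbb R$, or *categorical*, with values in $\{1,\dots,K\}$, $K\ge2$. In the second case integrals over $y$ are sums. We observe $N$ independent copies of $(X,R,RY)$ and assume throughout:

**(C)** The law $P_X$ of $X$ is known, and it has the same null sets as the product of its one-dimensional marginals.

The model consists of all conditional densities $p(y|x)$ and all propensities $0<\pi(y,u)\le1$. Under (C), $X_*$ consists of the components on which $p(y|x)$ depends. The law of the observed data is determined by

$$q(y|x)=p(y|x)\,\pi(y,u),$$

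which we regard as an element of $L^1$ with norm $\|q\|=E\int|q(y|X)|\,dy$.

Fix a component $T$ of $U$ and write $U=(T,W)$. The hypothesis that $T$ is not in $X_*$ corresponds to the set

$$\mathcal N=\{\,p(y|z,w)\,\pi(y,t,w)\,\}.$$

A test has level $\alpha$ if it rejects with probability at most $\alpha$ at every member of $\mathcal N$. Let $\mathcal B$ be the closed convex hull of $\mathcal N$. It contains $0$, so $q\in\mathcal B$ exactly when $\Gamma(q)\le1$, where

$$\Gamma(q)=\inf\{c>0:\ q/c\in\mathcal B\}.$$

The set $\mathcal B$ contains every mixture

$$q(y|z,t,w)=\int p_\xi(y|z,w)\,\pi_\xi(y,t,w)\,\nu(d\xi),\tag{2}$$

where $\nu$ is a probability measure and $0\le\pi_\xi\le1$. In (2), one party sees $(z,w,\xi)$ and produces $Y$. A second party sees $(t,w,\xi,Y)$ and decides whether $Y$ is recorded. We call the linear inequalities that define $\mathcal B$ Bell-type inequalities.

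Let $\kappa=P(W=W')$, where $W'$ is an independent copy of $W$. Then $\kappa=0$ if $W$ has a continuous component. We call $r_*=1/\Gamma(p)$ the *critical response rate* of $T$ under the outcome law $p$.

**Theorem 1.** *Assume (C) and let $0<\alpha<1$.*

*(i) If $\Gamma(q)\le1$, every level $\alpha$ test rejects at $q$ with probability at most $\alpha+\binom N2\kappa$.*

*(ii) There is a sequence of level $\alpha$ tests, not depending on $q$, whose type II error decreases exponentially in $N$ at every $q$ with $\Gamma(q)>1$.*

*(iii) Case (i) applies whenever $\sup\pi\le r_*$, and case (ii) applies whenever $\inf\pi>r_*$.*

Part (i) also matters for discrete covariates. If $W$ consists of 40 independent fair binary variables and $N=10^5$, the power is below $\alpha+0.005$.

The general criterion for testability involves the convex hull of $N$-fold product laws (Kraft, 1955; Larsson et al., 2026). Theorem 1 shows that here it reduces to the hull of laws of one observation. The reduction adapts the device of hiding information in a conditioning variable (Shah and Peters, 2020; see also Angelopoulos et al., 2024).

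Each component $T$ of $U$ has its own $\Gamma=\Gamma_T$. Let $X_\dagger$ consist of $Z_*$ and of those $T$ with $\Gamma_T(q)>1$. Then $X_\dagger\subset X_*$. Call a procedure $\hat X$ *valid at level* $\alpha$ if $P(\hat X\not\subset X_*)\le\alpha$ throughout the model.

**Corollary 2.** *Assume (C) and that $\kappa=0$ for every component of $U$.*

*(i) A procedure valid at level $\alpha$ selects any given covariate outside $X_\dagger$ with probability at most $\alpha$, for every $N$.*

*(ii) There is a procedure, valid at level $1/N$ for every $N$, such that $P(\hat X=X_\dagger)\to1$ at every law in the model.*

Thus $X_\dagger$ is exactly what can be selected with error control. It remains to compute $\Gamma$.

## 3 Continuous Outcome

Define

$$\Gamma_0(q)=\operatorname*{ess\,sup}_{z,w}\int\operatorname*{ess\,sup}_t\,q(y|z,t,w)\,dy.$$

This integrated envelope is familiar from bounds and specification tests (Pearl, 1995; Manski, 2003; Kitagawa, 2021). A version of it appears in recent work on prediction with missing outcomes (Lee et al., 2026).

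**Theorem 3.** *Assume (C).*

*(i) For either type of outcome, $\Gamma\ge\Gamma_0$. If restriction (1) is dropped, so that $\pi$ may also depend on $z$, then Theorem 1 holds with $\Gamma_0$ in place of $\Gamma$.*

*(ii) If $Y$ is continuous, then $\Gamma=\Gamma_0$.*

With a continuous outcome, therefore, no instrument helps to select a component of $U$, whatever its strength or dimension. The reason is that $Y$ can carry $Z$ to the propensity in its own low-order digits. A related encoding makes instrument validity untestable with a continuous treatment (Gunsilius, 2021).

For example, suppose that $Y|X\sim N(m(Z,W)+\gamma T,\sigma^2)$ and that the support of $T$ is an interval of length $L$. With $\varphi$ the standard normal density,

$$r_*=\frac{1}{1+\varphi(0)\,|\gamma|L/\sigma}.$$

If $\kappa=0$ and $\pi\le0.65$, then $T$ cannot be selected unless it moves the mean by more than about $1.35\sigma$ across its range.

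## 4 Categorical Outcome

For a categorical outcome, $\Gamma_0(q)\le K\sup q$. Without an instrument, no component of $U$ can be selected when all response probabilities are at most $1/K$. An instrument can lower this barrier.

### 4.1 An instrument with finitely many levels

Suppose that $Z$ takes $M$ values, and put

$$\rho(K,M)=\begin{cases}1/K,& M\le K,\\[2pt] (K-1)/(KM),& M>K.\end{cases}$$

When $T$ also takes finitely many values, let $\mathcal P$ be the polytope spanned by the arrays $1\{f(z)=y\}\,g(y,t)$. Here $f$ ranges over maps from levels of $Z$ to categories, and $g$ ranges over $\{0,1\}$-valued functions. For $q$ free of $w$, let

$$\operatorname{prt}(q)=\min\Big\{\sum_{y,A,B}v_{y,A,B}:\ v\ge0,\ \ \sum_{A,B}v_{y,A,B}\,1_A(z)1_B(t)=q(y|z,t)\ \text{ for all }y,z,t\Big\},$$

where $A$ and $B$ range over sets of levels of $Z$ and $T$. This is the linear program behind the partition bound of communication complexity (Jain and Klauck, 2010), with the output law prescribed. Laplante et al. (2012) related that bound to detector efficiency.

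**Theorem 4.** *Assume (C), that $Y$ has $K$ categories, and that $Z$ takes $M$ values.*

*(i) If $T$ takes finitely many values, then $q\in\mathcal B$ if and only if $q(\cdot|\cdot,\cdot,w)\in\mathcal P$ for almost every $w$. If $q$ is also free of $w$, then $\operatorname{prt}(q)/K\le\Gamma(q)\le\operatorname{prt}(q)$.*

*(ii) For any $T$, if $P(R=1|X)\le\rho(K,M)$ almost surely, then $\Gamma(q)\le1$. In particular, $r_*\ge\rho(K,M)$ for every outcome law.*

*(iii) If $T$ has at least $KM$ support points, some outcome law has $r_*=\rho(K,M)$.*

For a binary outcome the barrier is $1/2$ with no instrument, $1/2$ with a binary instrument, and $1/6$ with a three-level instrument.

These barriers are not caused by lack of identification. Suppose that $Z$ has at least $K$ support points, and choose a map $c(z)$ that takes each value in $\{1,\dots,K\}$ with positive probability. Replace a null law $p$ by $(1-\epsilon)p+\epsilon1\{y=c(z)\}$. Averaging over the level sets of $c$ gives a $K\times K$ matrix $(1-\epsilon)P_w+\epsilon I$, which for each $w$ is singular for only finitely many $\epsilon$. By Fubini's theorem, for almost every $\epsilon$ it is nonsingular for almost every $w$, and then the instrument is complete. Complete null laws are therefore dense in $\mathcal N$. Hence Theorem 1(i) also holds for tests that are required to be valid only at such laws.

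### 4.2 A general instrument

With a rich instrument, the critical rate can be zero.

**Theorem 5.** *Assume (C) and that $Y$ is categorical.*

*(i) Suppose that for each $w$ in a set of positive probability there are a category $y$ and sequences $z_i$, $t_j$ in the supports of $Z$, $T$ such that $q(y|\cdot,\cdot,w)$ is continuous at every $(z_i,t_j)$ and*

$$\lim_i\lim_j q(y|z_i,t_j,w)\ne\lim_j\lim_i q(y|z_i,t_j,w),$$

*all limits existing. Then $\Gamma(q)=\infty$.*

*(ii) Suppose that $T$ takes values in an interval of length $L$, on which $p$ is continuously differentiable in $t$ with $|\partial_tp|\le Cp$. Then $r_*\ge1/(1+CL)$, whatever the instrument.*

For example, let $Z$ and $T$ have support $[0,1]$, and let $P(Y=1|X)=a+\delta\,1\{Z>T\}$ with $\delta\ne0$. Part (i) applies to interlacing sequences that increase to $1/2$. So $T$ can be selected under every continuous positive propensity, however small $\delta$ and the response rate are. By part (ii), a weak smooth effect can be selected only when the response rate is close to one.

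The proof of (i) uses the classical obstruction to triangular Schur multipliers (see Bennett, 1977).

## 5 Application to Binary Regression

Label the two categories $0$ and $1$, and suppose that the true outcome law is

$$P(Y=1|X)=F(\beta_0+\beta^\top Z+\gamma T+\eta^\top W),\qquad\beta\ne0,\tag{3}$$

where $F$ is a continuous distribution function. Equation (3) is used only to calculate power. The procedures do not use it and must be valid throughout the nonparametric model.

**Corollary 6.** *Assume (C) and (3).*

*(i) Suppose that $X$ has a positive density on $\mathbb R^d$ and $U$ has at least two components. Then $r_*=0$ whenever $\gamma\ne0$. Suppose also that $\pi$ is continuous and that, for each component $T$ of $U$, $\limsup_{|t|\to\infty}\pi(1,t,w)>0$ on a set of $w$ of positive probability. Then $X_\dagger=X_*$.*

*(ii) Suppose that $F$ is the distribution function of a variable $\varepsilon$ with a bounded, symmetric, unimodal density $f$, and that the support of $\gamma T$ is an interval of length $\ell\in(0,\infty)$. Suppose that, for $w$ in a set of positive probability, every $t$ in the support of $T$ can be paired with a $z$ in the support of $Z$ at which the index in (3) is zero. Then*

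$$\frac1{1+f(0)\,\ell}\ \le\ r_*\ \le\ \frac{4E|\varepsilon|}{\ell}.$$

The condition on $\pi$ in (i) holds for every logistic or probit propensity that is linear in $(y,u)$. In that case the procedure of Corollary 2 recovers all of $X_*$, including $U_A$, without knowing the link or the form of the propensity.

In (ii), the ratio of the two bounds tends to $4f(0)E|\varepsilon|$ as $\ell\to\infty$. This limit is about $1.39$ for the logit link, about $1.27$ for the probit link, and exactly $1$ for a uniform $\varepsilon$. The instrument thus lowers the critical rate from at least $1/2$ to order $1/\ell$. The logit case, where $CL=\ell$, also shows that Theorem 5(ii) is sharp up to a constant factor.

## 6 Conclusion

Without a parametric model, error control permits the selection of the relevant components of the instrument and of those components of $U$ that violate a Bell-type inequality. Nothing else can be selected when $\kappa=0$. An instrument can enlarge the second group when the outcome is categorical, but not when it is continuous.

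The negative results remain true if $P_X$ or the instrument is unknown, since the null hypothesis then grows. If $P_X$ is known only to within $\epsilon$ in total variation, the tests remain valid after $2\epsilon$ is added to their thresholds.

The results have three limitations. They concern error control that is uniform over the model; pointwise consistency is a weaker requirement, which we do not characterize (see Sutherland, 2026, for ordinary conditional independence). The least favorable null laws oscillate rapidly in $w$, so known smoothness bounds could allow more covariates to be selected. Finally, the general test in Theorem 1(ii) is not designed for efficient computation, and we have not studied its power in small samples.

## Appendix: Proofs

For bounded $h$, write $\langle h,q\rangle=E\int h(y,X)\,q(y|X)\,dy$. When $q$ is the observed density, this equals $E\{Rh(Y,X)\}$. Let $\mathcal C_n$ be the convex hull of the matrices $(a_ib_j)$ with $a,b\in[0,1]^n$. It is compact.

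**Lemma 7.** *(a) Every jointly measurable mixture (2) belongs to $\mathcal B$.*

*(b) If $q\in\mathcal B$ and $0\le b(y,t,w)\le1$, then $bq\in\mathcal B$.*

*(c) Let $Y$ be categorical and $q\in\mathcal B$. For almost every $w$ the following holds. If $z_1,\dots,z_n$ and $t_1,\dots,t_n$ lie in the supports of $Z$ and $T$, and $q(y|\cdot,\cdot,w)$ is continuous at every $(z_i,t_j)$, then the matrix $\{q(y|z_i,t_j,w)\}$ lies in $\mathcal C_n$.*

*Proof.* (a) Each $p_\xi\pi_\xi$ is the limit of $p_\xi\max(\pi_\xi,\epsilon)\in\mathcal N$ as $\epsilon\downarrow0$. By Fubini's theorem, the mixture satisfies $\langle h,q\rangle\le\sup_{\mathcal B}\langle h,\cdot\rangle$ for every bounded $h$. The Hahn–Banach theorem gives $q\in\mathcal B$.

(b) Multiplication by $b$ is linear and continuous, and by (a) it maps $\mathcal N$ into $\mathcal B$.

(c) Take $q_m$ in the convex hull of $\mathcal N$ converging to $q$ almost everywhere. By (C), for almost every $w$ the convergence holds for $P_Z\otimes P_T$-almost every $(z,t)$. Fix such a $w$. Average $q_m(y|z,t,w)$ over $z$ in a ball around $z_i$ and $t$ in a ball around $t_j$, using the normalized restrictions of $P_Z$ and $P_T$. The matrix of averages lies in $\mathcal C_n$. Let $m\to\infty$ and then shrink the balls. ∎

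*Proof of Theorem 1.* (i) First let $q=\sum_ac_aq_a$ be a finite convex combination of members of $\mathcal N$. Given $\epsilon>0$, partition the range of $W$ into finitely many cells so that $W$ and $W'$ share a cell with probability at most $\kappa+\epsilon$. Let $j(w)$ be the cell containing $w$. Draw independent labels $\xi_j$ with $P(\xi_j=a)=c_a$, and set

$$q^\xi(y|z,t,w)=q_{\xi_{j(w)}}(y|z,t,w).$$

Both factors of a null law may depend on $w$, so $q^\xi\in\mathcal N$ for every $\xi$.

Let $D$ be the event that $W_1,\dots,W_N$ fall in distinct cells. Given covariates in $D$, the conditional likelihood under $q^\xi$ is a product of $N$ factors. Each is affine in $q^\xi$, and they involve distinct labels. Its average over $\xi$ is therefore the conditional likelihood under $q$. For a level $\alpha$ test $\phi$,

$$E_q\phi\le E_\xi E_{q^\xi}(\phi1_D)+P(D^c)\le\alpha+\tbinom N2(\kappa+\epsilon).$$

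Let $\epsilon\to0$. The total variation distance between the laws of one observation under $q$ and $q'$ is at most $\|q-q'\|$. Hence $|E_q\phi-E_{q'}\phi|\le N\|q-q'\|$, and the bound extends to $\mathcal B$.

(ii) The complement of $\mathcal B$ is a union of open half-spaces. Since $L^1$ is separable, countably many suffice. Thus there are $h_j$ with $|h_j|\le1$ and constants $b_j$ such that

$$\mathcal B=\{q:\ \langle h_j,q\rangle\le b_j\text{ for all }j\ge1\}.$$

Reject if, for some $j$,

$$\frac1N\sum_{i=1}^NR_ih_j(Y_i,X_i)>b_j+\sqrt{\frac{2\log(2^j/\alpha)}N}.\tag{4}$$

By Hoeffding's inequality and a union bound, the rejection probability is at most $\alpha$ at every $q\in\mathcal B$. If $q\notin\mathcal B$, then $\delta=\langle h_j,q\rangle-b_j>0$ for some $j$. Once the square root in (4) is below $\delta/2$, the type II error is at most $\exp(-N\delta^2/8)$.

(iii) Since $\mathcal B$ is closed, $r_*p\in\mathcal B$. If $\pi\le r_*$, then $q=(\pi/r_*)\,r_*p\in\mathcal B$ by Lemma 7(b). If $r=\inf\pi>r_*$ and $q\in\mathcal B$, then $rp=(r/\pi)q\in\mathcal B$. This contradicts the definition of $r_*$. ∎

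*Proof of Corollary 2.* (i) Selecting a given covariate is a level $\alpha$ test that it lies outside $X_*$. A component of $Z$ outside $X_\dagger$ satisfies this null hypothesis. For a component of $U$, apply Theorem 1(i).

(ii) For a component $Z_k$ of $Z$, the functions free of $z_k$ form a closed subspace of $L^1$, by (C). Because $\pi$ is positive and free of $z_k$, $q$ belongs to this subspace exactly when $Z_k$ is not in $X_*$. Construct the test (4) with this subspace in place of $\mathcal B$.

Run all $d$ tests at level $1/(dN)$ and select the covariates whose tests reject. The probability of selecting anything outside $X_\dagger$ is at most $1/N$. For each fixed $j$ the square root in (4) still tends to zero, so every member of $X_\dagger$ is selected with probability tending to one. ∎

*Proof of Theorem 3.* (i) Let $\mathcal E=\{q\ge0:\Gamma_0(q)\le1\}$. This set is convex and contains $\mathcal N$. It is closed, by Fatou's lemma applied along an almost everywhere convergent subsequence. Thus $\mathcal B\subset\mathcal E$ and $\Gamma\ge\Gamma_0$.

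If $q\in\mathcal E$, its envelope over $t$ can be enlarged to a conditional density $\bar p(y|z,w)$. Therefore

$$q=\bar p(y|z,w)\,\bar\pi(y,z,t,w),\qquad0\le\bar\pi\le1.$$

So $\mathcal E$ is the closure of the null set when $\pi$ may depend on $z$, and the proof of Theorem 1 applies to it.

(ii) We must show that $q=\bar p\bar\pi\in\mathcal B$. Apply martingale convergence under the probability measure $\bar p\,dy\,dP_X$, along finite partitions of the range of $Z$. Since $\mathcal B$ is closed, we may assume that $\bar\pi=\bar\pi(y,c(z),t,w)$, where $c$ takes values in the integers modulo some $J$. For $s$ modulo $J$, define

$$g_{n,s}(y|z,w)=J\,\bar p(y|z,w)\,1\{\lfloor ny\rfloor\equiv c(z)+s\},\qquad\pi_{n,s}(y,t,w)=\bar\pi(y,\lfloor ny\rfloor-s,t,w).$$

Then $\pi_{n,s}$ is free of $z$, and $q=J^{-1}\sum_sg_{n,s}\pi_{n,s}$.

For any density, the mass of $\{y:\lfloor ny\rfloor\equiv a\}$ tends to $1/J$ as $n\to\infty$. This is clear for step densities and follows in general by $L^1$ approximation. Hence $m_{n,s}(z,w)=\int g_{n,s}\,dy$ tends to $1$, and it is bounded by $J$.

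Replace $g_{n,s}$ by the density $g_{n,s}/m_{n,s}$, or by $\bar p$ where $m_{n,s}=0$. The result has the form (2). Its distance from $q$ is at most $\max_sE|m_{n,s}-1|$, which tends to zero. ∎

*Proof of Theorem 4.* (i) For fixed $w$, a null law lies in $\mathcal P$: draw $f(z)$ from $p(\cdot|z,w)$ and, independently, $g(y,t)$ as a Bernoulli variable with mean $\pi(y,t,w)$. The set of $q$ with almost every section in $\mathcal P$ is closed and convex, so it contains $\mathcal B$.

Conversely, a triangulation of $\mathcal P$ expresses each section as a convex combination of vertices, with weights measurable in $w$. Choosing a vertex with these weights by means of a uniform variable $\xi$ gives the form (2).

An array that equals $1_A(z)1_B(t)$ at one category $y$ and vanishes at the others belongs to $\mathcal P$. To see this, let $f=y$ exactly on $A$, and record only $y$, and only on $B$. This gives $\Gamma\le\operatorname{prt}$. Every generator of $\mathcal P$ is a sum of $K$ such arrays, which gives $\operatorname{prt}\le K\Gamma$.

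(ii) Write $\rho=\rho(K,M)$. If $M\le K$, let $S$ be the set of all levels of $Z$, and let $\iota$ be a uniformly random injection of $S$ into the categories. If $M>K$, choose uniformly a category $y_0$, a set $S$ of $K-1$ levels, and a bijection $\iota$ from $S$ to the categories other than $y_0$. In both cases $P\{z\in S,\ \iota(z)=y\}=\rho$ for all $y$ and $z$.

Let $Y=\iota(z)$ for $z\in S$, and $Y=y_0$ otherwise. Record a value $y$ in the range of $\iota$ with probability $q(y|\iota^{-1}(y),t,w)/\rho$, which is at most one. Never record other values. This is a representation (2) of $q$. Applying it to $q=\rho p$ gives $r_*\ge\rho$.

(iii) Split the range of $T$ into $KM$ sets $D_{yz}$ of positive probability. Let $\bar q_{yz}(z')$ be the average of $q(y|z',t,w)$ over $t\sim P_T(\cdot|D_{yz})$ and $w\sim P_W$. Put

$$\Lambda(q)=\sum_{y,z}\Big\{\bar q_{yz}(z)-\sum_{z'\ne z}\bar q_{yz}(z')\Big\}.$$

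For a null law, the contribution of a fixed $w$ is at most

$$\sum_{y,z}\Big\{p(y|z,w)-\sum_{z'\ne z}p(y|z',w)\Big\}_+.$$

This expression is convex in $p$, so it is largest at some $p=1\{f(z)=y\}$. There it counts the categories with exactly one preimage under $f$. The count is at most $M$ if $M\le K$, and at most $K-1$ if $M>K$. In both cases the bound equals $KM\rho$. By linearity, (C) and bounded convergence, $\Lambda\le KM\rho$ on $\mathcal B$.

Now, for $T\in D_{yz}$, let $Y=y$ if $Z=z$, and let $Y$ be another category otherwise. This outcome law has $\Lambda(rp)=KMr$. Hence $r_*\le\rho$, and (ii) gives equality. ∎

*Proof of Theorem 5.* (i) Suppose that $q/c\in\mathcal B$ for some finite $c$. Fix a $w$ at which both the hypothesis and Lemma 7(c), applied to $q/c$, hold. Let $A=\lim_i\lim_jq(y|z_i,t_j,w)$, and let $B$ be the other iterated limit.

Given $n$ and $\epsilon$, choose $i_1,j_1,i_2,j_2,\dots$ successively, each sufficiently large. We obtain a matrix $Q_{kl}=q(y|z_{i_k},t_{j_l},w)$ whose entries are within $\epsilon$ of $A$ for $k<l$ and within $\epsilon$ of $B$ for $k>l$. By Lemma 7(c), $Q/c\in\mathcal C_n$.

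Hilbert's inequality (Montgomery and Vaughan, 1974) implies that $|\sum_{k\ne l}a_kb_l/(l-k)|\le4\|a\|_2\|b\|_2$ for all real vectors $a,b$. Hence $|\sum_{k\ne l}Q_{kl}/(l-k)|\le4cn$. Letting $\epsilon\to0$ gives

$$|A-B|\sum_{m=1}^{n-1}\frac{n-m}{m}\le4cn.$$

The sum is asymptotic to $n\log n$, so this fails for large $n$.

(ii) Take the interval to be $[0,L]$, and assume $C>0$, the case $C=0$ being trivial. The function

$$p_s(y|z,w)=p(y|z,s,w)+C^{-1}\partial_sp(y|z,s,w)$$

is nonnegative and sums to one over $y$. Integrating the derivative of $e^{Cs}p(y|z,s,w)$ gives

$$p(y|z,t,w)=e^{-Ct}p(y|z,0,w)+\int_0^Lp_s(y|z,w)\,e^{-C(t-s)}1\{s\le t\}\,C\,ds.$$

The mixing measure has total mass $1+CL$, and the factors involving $t$ lie in $[0,1]$. Hence $p/(1+CL)$ has the form (2). ∎

*Proof of Corollary 6.* (i) Let $\gamma\ne0$ and fix a $w$ as in the condition on $\pi$. Choose $t_j$ tending to $+\infty$ or $-\infty$ with $\pi(1,t_j,w)\to c>0$. Choose $z_i$ so that $\beta^\top z_i$ diverges in the direction opposite to $\gamma t_j$. The two iterated limits of $q(1|z_i,t_j,w)$ are $0$ and $c$, so $\Gamma(q)=\infty$ by Theorem 5(i). The choice $\pi\equiv1$ gives $r_*=0$. Every component of $U$ in $X_*$ has a nonzero coefficient, so $X_\dagger=X_*$.

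(ii) Let $I$ be the support of $\gamma T$, and put $\bar f(\xi)=\sup_{v\in I}f(\xi-v)$. Unimodality gives $\int\bar f=1+f(0)\ell$. In (2), let $\nu$ have density proportional to $\bar f$, and take

$$Y=1\{\beta_0+\beta^\top z+\eta^\top w+\xi>0\},\qquad\pi_\xi=f(\xi-\gamma t)/\bar f(\xi).$$

By the symmetry of $f$, the mixture equals $p/\{1+f(0)\ell\}$. This proves the lower bound.

For the upper bound we use a quantitative form of the fooling set argument (Kushilevitz and Nisan, 1997). Every $Q\in\mathcal C_n$ satisfies

$$\Big(\sum_iQ_{ii}\Big)^2\le\sum_{i,j}\min(Q_{ij},Q_{ji}).\tag{5}$$

Indeed, for $Q=(a_ib_j)$ the left side is $\sum_{i,j}Q_{ij}Q_{ji}$, and the entries lie in $[0,1]$. The inequality passes to convex combinations because its left side is convex and its right side is concave.

Fix a $w$ at which both the pairing condition and Lemma 7(c), applied to $r_*p$, hold. Choose $\gamma t_1,\dots,\gamma t_n$ in $I$ with spacing $\ell/n$, and choose $z_i$ so that the index vanishes at $(z_i,t_i,w)$. Then $Q_{ij}=r_*F(\gamma t_j-\gamma t_i)$ lies in $\mathcal C_n$. Since $\int_0^\infty F(-s)\,ds=E|\varepsilon|/2$, inequality (5) gives

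$$\frac{r_*^2n^2}4\le r_*n\Big\{\frac12+2\sum_{m\ge1}F(-m\ell/n)\Big\}\le r_*n\Big\{\frac12+\frac{nE|\varepsilon|}\ell\Big\}.$$

Divide by $r_*n^2$ and let $n\to\infty$. ∎
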